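# The number of polar-light charts needed for data on the symplectic Stiefel manifold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Interpolation and averaging of manifold data begin by sending the samples to a tangent space. On the symplectic Stiefel manifold $\mathrm{SpSt}(2n,2p)$, Zimmermann's polar-light retraction does this in closed form, provided that the samples lie in the chart of the base point. We ask how many base points a data set can require.

If base points may be chosen freely, with no bound on their norm, then every finite set is covered by $2^{\min(2p,n)}$ charts, and some finite sets need that many. If the matrix exponential in the retraction is replaced by the Cayley transformation, the exact number is $2^{\min(p,n-p)}$. In both cases, the entire noncompact manifold has a finite atlas that is larger by at most a polynomial factor. On the symplectic Grassmann manifold and on the symplectic group, no equivariant retraction with a star-shaped domain has a smaller worst-case count. Finally, deciding whether one chart suffices is NP-hard for every fixed $p$, with $n$ part of the input.

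## I. Introduction

A common way to process samples on a manifold is to pick a base point, map the samples to its tangent space with an inverse retraction, compute there, and retract the result. This works only if the inverse is defined at every sample. Otherwise, the data must be split among several base points.

On the symplectic Stiefel manifold, closed-form inverses are available for the Cayley retraction [1], [2], the polar retraction of Peng and Gao [3], and the polar-light retraction of Zimmermann [4]. The last one is our subject. It comes in an *exponential variant* and a *Cayley variant*. We call the set on which its inverse can be evaluated the *chart* of the base point, and we ask:

> How many charts are needed to cover a finite data set, if the base points may be chosen after seeing the data?

For two close relatives, the answer is simple. The inverse Cayley retraction of [2] requires only that a determinant be nonzero, so one generic base point serves any finite set. For the polar-light retraction on the classical Stiefel manifold [5], the sign of a determinant matters as well, and two base points suffice.

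For the symplectic polar-light retraction, it is not evident that the number is bounded independently of the data. We show that it is, and we determine it exactly (Theorem 1). For $n\ge 2p$, it is $4^p$ in the exponential variant and $2^p$ in the Cayley variant. On the symplectic Grassmann manifold and the symplectic group, the corresponding lower bounds hold for all equivariant retractions with star-shaped domains (Theorem 2). Recognizing data that fit into one chart is NP-hard (Theorem 3). The counts are worst-case results, with no norm bound on the data or the base points.

Earlier work on these retractions treats one chart at a time. A sufficient condition for the forward map to be defined is given in [4], explicit domains for related retractions in [3], and neighborhoods on which the classical inverses exist in [6]. The underlying spectral conditions are known from the generalized polar decomposition [7] and the real matrix logarithm [8]. Coverings of compact groups by Cayley charts are studied in [9]. We know of no earlier determination of the covering numbers considered here.

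The proof adapts two existing ideas. Controlling eigenvalues by strongly graded diagonal scaling goes back to Fisher and Fuller [10] and Ballantine [11]. Using finitely many graded matrices in general position to treat a whole noncompact group is due to Abels, Margulis and Soifer [12].

## II. Background: The polar-light charts

Let $J_n=\begin{bmatrix}0&I_n\\-I_n&0\end{bmatrix}$ and $\omega(x,y)=x^TJ_ny$. The standard basis of $\mathbb R^{2n}$ is written $e_1,\dots,e_n,f_1,\dots,f_n$, so that $\omega(e_i,f_j)=\delta_{ij}$. For $X\in\mathbb R^{2n\times2p}$, put $X^+=J_p^TX^TJ_n$. For $1\le p\le n$,
$$\mathcal M=\mathrm{SpSt}(2n,2p)=\{U\in\mathbb R^{2n\times 2p}\mid U^+U=I\}.$$
The square case is the symplectic group $\mathrm{Sp}(2p)$, with Lie algebra $\mathfrak{sp}(2p)=\{A\mid A^+=-A\}$. The projectors $UU^+$ represent the symplectic subspaces and form the symplectic Grassmann manifold $\mathcal G$, see [2]. We set
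$$r=\min(p,n-p),\qquad d_1=\dim\mathcal G=4p(n-p),\qquad d_2=\dim \mathrm{Sp}(2p)=p(2p+1).$$

A square matrix is called *admissible* if it has no eigenvalue in $(-\infty,0]$. This is the condition under which the principal square root and logarithm exist [13].

Tangent vectors at $U$ have the form $D=UA+H$ with $A\in\mathfrak{sp}(2p)$ and $U^+H=0$. In compact form, the retraction of [4] reads
$$R_U(D)=\bigl(UF(A)+H\bigr)(I+H^+H)^{-1/2},\tag{1}$$
where $I+H^+H$ must be admissible. In the exponential variant, $F=\exp$. In the Cayley variant, $F(A)=(I-\frac12A)^{-1}(I+\frac12A)$.

For $V\in\mathcal M$, let $M=U^+V$. We say that $U$ *sees* $V$ if $M^+M$ is admissible. In this case, $S(U,V)=M(M^+M)^{-1/2}$ is symplectic, and the inverse retraction is
$$R_U^{-1}(V)=UF^{-1}\bigl(S(U,V)\bigr)+(V-UM)(M^+M)^{-1/2}.\tag{2}$$
The *chart* $\mathcal C_U$ is the set of all $V$ for which (2) is defined. This means that $U$ sees $V$ and that $S(U,V)$ is admissible (exponential variant) or has no eigenvalue $-1$ (Cayley variant). The *range* $\mathcal R_U$ is the set of all values of (1).

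We also need a strong form of not being seen. We call $V$ *hidden* from $U$ if $M^+M$ has a negative eigenvalue of algebraic multiplicity exactly two.

**Lemma 1.**

(a) *Seeing and being hidden are symmetric relations that depend only on the column spans. If $U$ sees $V$, then $S(V,U)=S(U,V)^{-1}$ and $S(UT^{-1},V)=T\,S(U,V)$ for $T\in\mathrm{Sp}(2p)$.*

(b) *$V\in\mathcal R_U$ if and only if $U$ sees $V$ and $S(U,V)=F(A)$ for some $A\in\mathfrak{sp}(2p)$. In particular, $\mathcal C_U\subset\mathcal R_U$, and $V\in\mathcal R_U$ is equivalent to $U\in\mathcal R_V$.*

(c) *For $p<n$, the relations in (a) are preserved when both spans are replaced by their symplectic complements.*

*Proof.* (a) Exchanging $U$ and $V$ replaces $M$ by $M^+$. The matrices $M^+M$ and $MM^+$ have the same characteristic polynomial, and $M^+(MM^+)^{-1/2}=(M^+M)^{-1/2}M^+=S(U,V)^+$. Replacing $U$ by $UT^{-1}$ replaces $M$ by $TM$ and leaves $M^+M$ unchanged.

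(b) If $V=R_U(D)$, then $M=F(A)(I+H^+H)^{-1/2}$. Hence $M^+M=(I+H^+H)^{-1}$ and $S(U,V)=F(A)$. Conversely, suppose that $S(U,V)=F(A)$ and take $H=(V-UM)(M^+M)^{-1/2}$. Then $I+H^+H=(M^+M)^{-1}$, and (1) returns $V$. The symmetry follows from (a) and $F(-A)=F(A)^{-1}$.

(c) Let $U_\perp,V_\perp$ be symplectic bases of the complements. Put $M_\perp=U_\perp^+V_\perp$ and $N=U_\perp^+V$. Then $I-M^+M=N^+N$ and $I-M_\perp M_\perp^+=NN^+$. So the eigenvalues of $M^+M$ and $M_\perp M_\perp^+$ other than $1$ agree, with multiplicities. ∎

For a matrix $U$ with columns $u_1,\dots,u_{2p}$, define
$$\pi(U)=\sum_{i=1}^pu_i\wedge u_{p+i},\qquad \pi_k(U)=\frac{\pi(U)^{\wedge k}}{k!}=\sum_{|\alpha|=k}\ \bigwedge_{i\in\alpha}u_i\wedge u_{p+i},$$
where $\alpha\subset\{1,\dots,p\}$. The bivector $\pi(U)$ corresponds to the skew-symmetric matrix $UJ_pU^T$. For $U\in\mathcal M$, it is therefore a linear function of the projector $UU^+$. On $\Lambda^{2k}\mathbb R^{2n}$, we use the $\mathrm{Sp}(2n)$-invariant pairing
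$$\langle x_1\wedge\dots\wedge x_{2k},\ y_1\wedge\dots\wedge y_{2k}\rangle=\det[\omega(x_i,y_j)].$$

**Lemma 2.** *For $U,V\in\mathcal M$, we have $\det(I+tM^+M)=\chi(t)^2$, where*
$$\chi(t)=1+\sum_{k=1}^p\langle\pi_k(U),\pi_k(V)\rangle\,t^k.\tag{3}$$
*The coefficient of $t^p$ is $\det M$.*

*Proof.* Put $B=U^TJ_nV=[\omega(u_i,v_j)]$. Then $M=J_p^TB$ and $\det(I+tM^+M)=\det(J_p+tB^TJ_pB)$. This is the square of a Pfaffian, namely of the polynomial $\chi$ defined by
$$\tfrac1{p!}\bigl(\pi(I)+t\,\pi(B^T)\bigr)^{\wedge p}=\chi(t)\,\pi_p(I).$$
The coefficient of $t^k$ on the left is
$$\pi_{p-k}(I)\wedge\pi_k(B^T)=\sum_{|\alpha|=|\beta|=k}\det B[\hat\alpha,\hat\beta]\ \pi_p(I),$$
where $\hat\alpha$ lists the pairs $i,p+i$ for $i\in\alpha$. The sum of minors equals $\langle\pi_k(U),\pi_k(V)\rangle$. For $k=p$, it is $\det B=\det M$. ∎

Thus $U$ sees $V$ exactly when $\chi$ has degree $p$ and no positive root. Likewise, $V$ is hidden from $U$ exactly when $\chi$ has a simple positive root, which is an open condition.

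## III. Covering data with polar-light charts

We construct small sets of points, called *packets*, such that every point of $\mathcal M$ is reached from exactly one member of nearly every packet. By the symmetry in Lemma 1, the packets serve both as good base points and as difficult data. The main issue is to make the construction uniform over the noncompact manifold.

### A. General position and coefficient signs

**Lemma 3.** *Let $G$ be a symplectic group or a product of two such groups, and let $\mathcal X$ be a compact semialgebraic set of dimension at most $q$. Let $\phi_1,\dots,\phi_p$ be polynomial functions on $G\times\mathcal X$ such that no $\phi_k(\cdot,\eta)$, $\eta\in\mathcal X$, vanishes identically. For every $L$, there are $g_1,\dots,g_L\in G$ and $\delta>0$ such that, for each $\eta\in\mathcal X$,*
$$\min_k|\phi_k(g_\ell,\eta)|\ge\delta\tag{4}$$
*holds for all but at most $q$ indices $\ell$.*

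*Proof.* We may assume $L>q$. We use the basic properties of semialgebraic dimension [14]. Since $G$ is a connected analytic manifold, the zero set of $\prod_k\phi_k(\cdot,\eta)$ has dimension less than $\dim G$ for each $\eta$. Hence the set of $(\eta,g_1,\dots,g_L)$ for which the product vanishes at $q+1$ of the $g_\ell$ has dimension at most
$$q+L\dim G-(q+1)<\dim G^L.$$
Choose $(g_1,\dots,g_L)$ outside its projection to $G^L$. The $(q+1)$-st smallest of the $L$ numbers $\min_k|\phi_k(g_\ell,\eta)|$ is then a positive continuous function on $\mathcal X$. Let $\delta$ be its minimum. ∎

**Lemma 4.** *Let $\sum_{k=0}^mc_kt^k$ have nonzero real coefficients with $c_0=1$ and $c_k^2\ge16|c_{k-1}c_{k+1}|$ for $0<k<m$. If some coefficient is negative, then the polynomial has a simple positive root.*

*Proof.* The numbers $\tau_k=|c_{k-1}/c_k|$ satisfy $\tau_{k+1}\ge16\tau_k$. On the circle $|t|=4\tau_k$, we thus have $|c_jt^j|\le4^{-|j-k|}|c_kt^k|$. The terms with $j\ne k$ therefore sum to at most $\frac23|c_kt^k|$ in modulus. By Rouché's theorem, the circle encloses exactly $k$ roots, for each $k=1,\dots,m$. So all roots are simple. If $c_k<0$, the polynomial is negative at $t=4\tau_k$ and positive at $t=0$. ∎

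Both constructions below use a sign vector $\sigma\in\{\pm1\}^p$, a large parameter $\lambda$, and the numbers
$$\gamma_i=\sigma_i\lambda^{p+1-i},\qquad w_k=\sum_{i=1}^k(p+1-i).$$
Note that $2w_k-w_{k-1}-w_{k+1}=1$ for $0<k<p$.

### B. The square root accounts for a factor $2^r$

Assume first that $2p\le n$, so that $r=p$.

*Ansatz.* Let $U_\sigma$ have the columns
$$u_i=e_{2i-1},\qquad u_{p+i}=f_{2i-1}+\gamma_ie_{2i},\qquad i=1,\dots,p.$$
Then $U_\sigma\in\mathcal M$, different sign vectors give different spans, and
$$\pi_k(U_\sigma)=\lambda^{w_k}\bigl(\sigma_1\cdots\sigma_k\;e_1\wedge\dots\wedge e_{2k}+O(\lambda^{-1})\bigr).\tag{5}$$
The packets will be $\mathcal P_\ell=\{g_\ell U_\sigma\mid\sigma\in\{\pm1\}^p\}$ for suitable $g_\ell\in\mathrm{Sp}(2n)$.

*Normalization.* For $V\in\mathcal M$, let $a_k$ be the Euclidean norm of $\pi_k(V)$, with $a_0=1$. The real Schur form of $VJ_pV^T$ gives $\pi(V)=\sum_{i=1}^p\mu_i\,y_i\wedge y_{p+i}$ with $\mu_i>0$ and orthonormal $y_i$. Hence $a_k^2$ is the $k$-th elementary symmetric function of $\mu_1^2,\dots,\mu_p^2$. Newton's inequalities yield
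$$a_k^2\ge a_{k-1}a_{k+1}.\tag{6}$$
Put $\eta(V)=(\pi_k(V)/a_k)_{k=1}^p$, and let $\mathcal X$ be the closure of $\eta(\mathcal M)$. This set is compact and semialgebraic. Since $\eta$ factors through $\mathcal G$, its dimension is at most $d_1$. For $g\in\mathrm{Sp}(2n)$ and $\eta\in\mathcal X$, define
$$\phi_k(g,\eta)=\langle ge_1\wedge\dots\wedge ge_{2k},\ \eta_k\rangle.$$

*The functions $\phi_k(\cdot,\eta)$ are nonzero.* By compactness of the ordinary Grassmann manifold, $\eta_k$ is a unit vector in $\Lambda^{2k}W$ for some subspace $W$ of dimension $2p$, on which $\omega$ may be degenerate. After a symplectic change of coordinates,
$$W=\operatorname{span}(e_1,\dots,e_{a+b},f_1,\dots,f_a),\qquad 2a+b=2p\le n.$$
Consider the $2p$ vectors
$$f_i+f_{a+b+i},\quad e_i-e_{a+b+i}\quad(1\le i\le a),\qquad f_i\quad(a<i\le a+b).$$
They are pairwise $\omega$-orthogonal. Up to signs and order, they are $\omega$-dual to the displayed basis of $W$. So the wedge product of some $2k$ of them has nonzero pairing with $\eta_k$. By Witt's extension theorem, these $2k$ vectors equal $ge_1,\dots,ge_{2k}$ for some symplectic $g$.

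*Choice of $\lambda$.* Take $g_1,\dots,g_L$ and $\delta$ from Lemma 3. By (5), the coefficients of (3) for the pair $(g_\ell U_\sigma,V)$ are
$$c_k=\lambda^{w_k}a_k\bigl[\sigma_1\cdots\sigma_k\,\phi_k(g_\ell,\eta)+O(\lambda^{-1})\bigr],\qquad 1\le k\le p,\tag{7}$$
with $\eta=\eta(V)$. The error term is uniform in $V$, because $\mathcal X$ is bounded.

Suppose that $\ell$ satisfies (4). For large $\lambda$, each bracket has the sign of its first term. Its modulus lies between $\delta/2$ and a constant $C\ge1$ independent of $V$ and $\lambda$. By (6),
$$\frac{c_k^2}{|c_{k-1}c_{k+1}|}\ge\frac{\lambda\,\delta^2}{4C^2}.\tag{8}$$
So one value of $\lambda$ makes Lemma 4 applicable for all $V$ and all such $\ell$.

The products $\sigma_1\cdots\sigma_k$ run through all sign patterns exactly once. Hence exactly one $\sigma$ makes all $c_k$ positive, and then $g_\ell U_\sigma$ sees $V$. For every other $\sigma$, the polynomial has a simple positive root, so $V$ is hidden.

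The case $p<n<2p$ follows by taking symplectic complements, by Lemma 1(c). This changes neither $r$ nor $d_1$. If $n=p$, then $r=0$ and $M^+M=I$, so any singleton is a packet. This proves the following.

**Lemma 5.** *For every $L$, there are sets $\mathcal P_1,\dots,\mathcal P_L\subset\mathcal M$, each consisting of $2^r$ points with distinct spans, with this property. For every $V\in\mathcal M$ and all but at most $d_1$ indices $\ell$, the point $V$ is seen by one member of $\mathcal P_\ell$ and is hidden from all other members.*

### C. The logarithm accounts for a factor $2^p$

*Ansatz.* Let $\Delta_\sigma=\operatorname{diag}(\gamma_1,\dots,\gamma_p,\gamma_1^{-1},\dots,\gamma_p^{-1})\in\mathrm{Sp}(2p)$. We use packets
$$\mathcal Q_j=\{g_j\Delta_\sigma h_j\mid\sigma\in\{\pm1\}^p\},\qquad g_j,h_j\in\mathrm{Sp}(2p).$$

For $S\in\mathrm{Sp}(2p)$, let $a_k=\|\Lambda^kS\|_2$ be the product of the $k$ largest singular values. Then $a_{2p-k}=a_k$, and (6) holds for $0<k<2p$. Put $\eta(S)=(\Lambda^kS/a_k)_{k=1}^p$. The closure $\mathcal X$ of the image of $\eta$ is compact and semialgebraic, of dimension at most $d_2$. Let $\phi_k((g,h),\eta)$ be the diagonal entry of $(\Lambda^kh)\,\eta_k\,(\Lambda^kg)$ with index $\{1,\dots,k\}$.

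By the symplectic singular value decomposition [15], there are orthogonal symplectic $g,h$ with
$$hSg=\operatorname{diag}(\mu_1,\dots,\mu_p,\mu_1^{-1},\dots,\mu_p^{-1}),\qquad\mu_1\ge\dots\ge\mu_p\ge1.$$
For this pair, $\phi_k((g,h),\eta(S))=1$. The orthogonal symplectic group is compact, so such a pair also exists for every limit point $\eta\in\mathcal X$. Lemma 3 therefore supplies pairs $(g_j,h_j)$.

Write $\det(I+t\,g_j\Delta_\sigma h_jS)=\sum_{k=0}^{2p}c_kt^k$. Then
$$c_k=\operatorname{tr}\bigl(\Lambda^k\Delta_\sigma\cdot\Lambda^k(h_jSg_j)\bigr).$$
For $k\le p$, the entry $\gamma_1\cdots\gamma_k$ of the diagonal matrix $\Lambda^k\Delta_\sigma$ exceeds all other entries in modulus by a factor of at least $\lambda$. So (7) holds again, with $(g_j,h_j)$ in place of $g_\ell$, uniformly in $S$.

Symplecticity gives $c_{2p-k}=c_k$. If we set $w_{2p-k}=w_k$, then $2w_k-w_{k-1}-w_{k+1}\ge1$ for all $0<k<2p$. Hence (8) holds in this whole range, for every $j$ that satisfies (4). As before, for large $\lambda$, one sign vector makes all coefficients positive, and every other one produces a simple positive root.

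*The Cayley variant.* Here single matrices suffice. Take $T_j=\exp(\theta_jJ_p)$ with distinct $\theta_j\in[0,2\pi)$. In a unitary basis with $J_p=\operatorname{diag}(iI,-iI)$, the identity $S^*J_pS=J_p$ gives $S_{11}^*S_{11}=I+S_{21}^*S_{21}$. So the block $S_{11}$ is invertible. Now $\det(I+\exp(\theta J_p)S)$ is a Laurent polynomial in $z=e^{i\theta}$ with exponents between $-p$ and $p$, and the coefficient of $z^p$ is $\det S_{11}\neq0$. It has at most $2p\le d_2$ zeros. We obtain:

**Lemma 6.** *For every $L$, there are sets $\mathcal Q_1,\dots,\mathcal Q_L\subset\mathrm{Sp}(2p)$ of size $2^p$ and matrices $T_1,\dots,T_L\in\mathrm{Sp}(2p)$ such that, for every $S\in\mathrm{Sp}(2p)$, each of the following holds for all but at most $d_2$ indices $j$.*

(a) *$TS$ is admissible for one $T\in\mathcal Q_j$ and has a simple negative eigenvalue for all other $T\in\mathcal Q_j$.*

(b) *$I+T_jS$ is invertible.*

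### D. The two factors multiply

In the exponential variant, put $s=p+r=\min(2p,n)$. In the Cayley variant, put $s=r$ and replace $\mathcal Q_j$ by $\{T_j\}$. Take $L_1>d_1$ packets from Lemma 5 and $L_2>d_2$ packets from Lemma 6, and form
$$\mathcal B_{\ell j}=\{UT^{-1}\mid U\in\mathcal P_\ell,\ T\in\mathcal Q_j\}.$$
Each of these sets has $2^s$ elements. Call it *regular for $V$* if $V$ lies in the chart of one member and in the range of no other member. By Lemma 1(b), the range $\mathcal R_V$ then contains exactly one member.

Fix $V\in\mathcal M$. Let $\ell$ be nonexceptional in Lemma 5, and let $U\in\mathcal P_\ell$ be the member that sees $V$. Let $j$ be nonexceptional in Lemma 6 for $S=S(U,V)$. We have $S(UT^{-1},V)=TS$, and the exponential of a real matrix has no simple negative eigenvalue [8]. Hence $\mathcal B_{\ell j}$ is regular for $V$. So every $V$ has at least
$$(L_1-d_1)(L_2-d_2)\tag{9}$$
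regular packets. In particular, for $L_1=L_2=L$, at most $dL$ of the $L^2$ packets are irregular for $V$, where $d=d_1+d_2$.

*Upper bound.* Given $m$ data points, take $L>md$. Some packet is regular for all of them, and the charts of its members cover the data.

*Lower bound.* Take $L>2^sd$, and let the data be the union of all packets. For any $2^s-1$ base points, some packet is regular for all of them. Each of their ranges contains only one of its $2^s$ members, so a member is missed. Moreover, if the packets are listed one after another, no range contains more than a fraction $2^{-s}+d/L$ of the list.

*Atlases.* With $L_i=d_i+1$, the count (9) equals $1$, so the charts of all packet members cover $\mathcal M$. On the other hand, given fewer than $n/p$ base points $U_i$, there is a vector $v\ne0$ with $U_i^+v=0$ for all $i$. None of them sees a point of $\mathcal M$ with first column $v$.

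Together, these arguments give the main result.

**Theorem 1.** *Let $1\le p\le n$. Put $s=\min(2p,n)$ for the exponential variant and $s=\min(p,n-p)$ for the Cayley variant. Base points may be chosen anywhere in $\mathrm{SpSt}(2n,2p)$.*

(a) *Every finite subset of $\mathrm{SpSt}(2n,2p)$ is covered by $2^s$ charts $\mathcal C_U$.*

(b) *Some finite subset is not covered by fewer than $2^s$ charts, nor by fewer than $2^s$ ranges $\mathcal R_U$.*

(c) *For every $\varepsilon>0$, there is a finite list of points of which no range contains more than a fraction $2^{-s}+\varepsilon$.*

(d) *The least number $N$ of charts that cover the entire manifold satisfies*
$$\max\{2^s,\ n/p\}\le N\le\bigl(4p(n-p)+1\bigr)\bigl(2p^2+p+1\bigr)\,2^s.$$

Since (b) concerns ranges, other branches of the logarithm cannot lower the count. By (a) and (d), for fixed $p$ the size of an atlas must grow with $n$, whereas the count for finite data stays bounded.

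## IV. Comparison with other equivariant retractions

On the Grassmann manifold $\mathcal G$ and on the symplectic group, the lower bounds do not depend on the particular formula (1).

The group $\mathrm{Sp}(2n)$ acts on $\mathcal G$ by $P\mapsto gPg^{-1}$, and on itself by left and right multiplication. A retraction $\rho$ is *equivariant* if it commutes with the respective actions. We say that it has a *star-shaped domain* if it is defined and smooth on an open invariant subset of the tangent bundle that contains $t\Gamma$, $0\le t\le1$, whenever it contains $\Gamma$. Examples are the pseudo-Riemannian exponentials of [2], and the Cayley retractions of [2] when each ray is stopped at its first pole.

The tangent vectors of $\mathcal G$ at $P=UU^+$ are $\Gamma=HU^++UH^+$ with $U^+H=0$. Sending $\Gamma$ to the projector of $R_U(H)$ defines the polar-light retraction on $\mathcal G$. It is equivariant. Its domain is star-shaped, because it is given by the absence of eigenvalues of $H^+H$ in $(-\infty,-1]$.

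**Theorem 2.**

(a) *There is a finite subset of $\mathcal G$ that no equivariant retraction with a star-shaped domain reaches from fewer than $2^r$ base points.*

(b) *There is a finite subset of $\mathrm{Sp}(2n)$ that no equivariant retraction with a star-shaped domain reaches from fewer than $2^n$ base points.*

*The polar-light retraction, in its exponential variant for (b), reaches every finite set from the stated number of base points.*

*Proof.* (a) The case $n=p$ is trivial. Using the equivariant map $P\mapsto I-P$, we may assume $2p\le n$. We claim that $\rho_P(\Gamma)$ is never hidden from $P$.

Suppose it is. Being hidden is an open condition, so we may perturb $H$ until $K=H^+H$ has $p$ distinct nonzero eigenvalues $\kappa_j$, each of multiplicity two. Such $H$ are dense. Indeed, the characteristic polynomial of $K$ is the square of a Pfaffian, whose discriminant and constant term are polynomials in $H$. Both are nonzero at $H=U'\operatorname{diag}(1,\dots,p,1,\dots,p)$, where $U'\in\mathcal M$ and $U^+U'=0$.

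Since $K^+=K$, its generalized eigenspaces $E_j\subset\mathbb C^{2p}$ are mutually $\omega$-orthogonal symplectic planes, and $K$ is scalar on each. Let $Z$ be the centralizer of $K$ in $\mathrm{Sp}(2p)$. Its complexified Lie algebra is $\bigoplus_j\mathfrak{sl}(E_j)$. Hence any real matrix that commutes with $Z$ is scalar on each $E_j$, with conjugate scalars on conjugate planes.

The columns of $[U,H]$ have the nonsingular $\omega$-Gram matrix $\operatorname{diag}(J_p,J_pK)$. For $T\in Z$, define $g_T$ by $g_TU=UT$ and $g_TH=HT$, and as the identity on the symplectic complement of these columns. Then $g_T$ is symplectic and fixes $P$ and $\Gamma$. By equivariance, it commutes with $P_t=\rho_P(t\Gamma)$ for $0\le t\le1$.

Write $P_tU=UX+HY+N$, with the columns of $N$ in that complement. The identity $g_TP_tU=P_tUT$ shows that $X$ and $Y$ commute with $Z$. For $T=-I$, it gives $N=0$. Since $P_t^+P_t=P_t$,
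$$X=U^+P_tU=(P_tU)^+(P_tU)=X^+X+Y^+KY.$$
The scalars $x_j(t),y_j(t)$ by which $X,Y$ act on $E_j$ therefore satisfy
$$x_j=x_j^2+\kappa_jy_j^2,\qquad x_j(0)=1.$$
For real $\kappa_j$, these scalars are real. If $\kappa_j>0$, then $x_j\ge0$. If $\kappa_j<0$, then $x_j\notin(0,1)$, and continuity gives $x_j\ge1$. A negative eigenvalue of $X$ can thus come only from conjugate pairs of planes, so its multiplicity is divisible by four. But $X=MM^+$, where $P_t=VV^+$ and $M=U^+V$. This contradiction proves the claim.

Now take the spans of all points in $L=(2^r-1)d_1+1$ packets from Lemma 5. For any $2^r-1$ base points, some packet is nonexceptional for all of them. By the claim, each base point reaches at most one of its members.

(b) We claim that $\rho_I(A)$ never has a simple negative eigenvalue. Having one is an open condition, so it suffices to treat $A$ with simple eigenvalues. By equivariance, $\rho_I(tA)$ commutes with all $\exp(\tau A)$, and hence with $A$. So it is diagonal in an eigenbasis of $A$. Its eigenvalues on real eigenvectors are real, nonzero and continuous in $t$, and therefore positive. Its remaining eigenvalues come in conjugate pairs. This proves the claim.

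A base point $S$ reaches $T^{-1}$ only if $(TS)^{-1}$ is a value of $\rho_I$. The same counting argument now applies to the inverses of the members of $(2^n-1)d_2+1$ packets from Lemma 6(a), with $p=n$.

Finally, if $U$ sees $V$, then Lemma 1 shows that $VS(U,V)^{-1}=R_U(H)$ for some $H$ with $U^+H=0$. So the polar-light retraction on $\mathcal G$ reaches every subspace that its base point sees. Lemma 5 with $L>md_1$ then covers any $m$ subspaces from $2^r$ base points. For the group, apply Theorem 1(a) with $p=n$. ∎

## V. Finding a common chart is NP-hard

The packets of Section III have large norm. We now show that a common chart can also fail to exist for matrices with entries in $\{0,1\}$, and that this is hard to detect. The problem reduces to prescribing orientations of pairs of vectors in the plane. A closely related problem, completion to a vortex-free tournament, was shown to be NP-complete by Knuth [16]. We give a direct reduction, since the logarithm must be accommodated as well.

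*Ansatz.* Take a directed graph on $\{1,\dots,m\}$ with at least one arc, and with no loops or pairs of opposite arcs. Put $n=m+p$ and
$$v_j=e_j+\sum_{i\to j}f_i.$$
For each arc $i\to j$, we have $\omega(v_i,v_j)=1$. So
$$V_{ij}=[\,v_i,\ e_{m+2},\dots,e_{m+p},\ v_j,\ f_{m+2},\dots,f_{m+p}\,]\in\mathcal M.$$

*A necessary condition.* Suppose that $U$ sees all $V_{ij}$. Each polynomial (3) then has degree $p$, no positive root and constant term $1$. So its leading coefficient $\det(U^+V_{ij})$ is positive. Pass to the quotient of $\mathbb R^{2p}$ by the $2p-2$ columns common to all $U^+V_{ij}$. With a suitable orientation of this plane, the images $z_i\in\mathbb R^2$ of the vectors $U^+v_i$ satisfy
$$\det[z_i,z_j]>0\quad\text{for all arcs } i\to j.\tag{10}$$

*A sufficient condition.* Suppose that vectors $z_i$ satisfy (10) and also $\operatorname{tr}[z_i,z_j]>0$ for all arcs. Define $Z\in\mathbb R^{2p\times2n}$ as follows. For $i\le m$, let $Zf_i=0$ and $Ze_i=z_i$, placed in the coordinates $1$ and $p+1$. For $1\le k\le p$, let $Ze_{m+k}$ and $Zf_{m+k}$ be the standard basis vectors with indices $k$ and $p+k$.

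Then $ZJ_nZ^T=J_p$, so $U=Z^+\in\mathcal M$. After reordering coordinates, $M=U^+V_{ij}=[z_i,z_j]\oplus I$. Therefore
$$M^+M=\det[z_i,z_j]\,I_2\oplus I,\qquad S(U,V_{ij})=\frac{[z_i,z_j]}{\sqrt{\det[z_i,z_j]}}\oplus I.$$
Both matrices are admissible. So $\mathcal C_U$ contains all $V_{ij}$, in either variant.

*Example.* Take the arcs $4\to1$, $4\to2$, $4\to3$ and $1\to2\to3\to1$. Condition (10) is invariant under orientation-preserving linear maps and under positive scaling of each vector. So we may assume $z_4=(1,0)^T$ and $z_i=(t_i,1)^T$ for $i\le3$. Then (10) demands $t_1>t_2>t_3>t_1$. Hence these six points, each of spectral norm at most $2$, lie in no common chart.

**Theorem 3.** *Fix $p\ge1$ and either variant. Given $n$ and points of $\mathrm{SpSt}(2n,2p)$ with entries in $\{0,1\}$, it is NP-hard to decide whether they lie in a common chart.*

*Proof.* We use the betweenness problem, which is NP-complete [17]. Its input is a finite set $\Omega$ with triples $(a,b,c)$ of distinct elements. It asks for a linear order that puts $b$ between $a$ and $c$ in every triple.

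Each triple is equivalent to two conditions of the form "$x$ is not between $y$ and $y'$", namely for $(x;y,y')=(a;b,c)$ and $(c;a,b)$. Form a graph on $\Omega$ and a root $o$, with arcs $o\to a$ for all $a\in\Omega$. For each condition, add a new vertex $h$ with arcs $x\to h$, $h\to y$ and $h\to y'$. The points $V_{ij}$ of this graph can be written down in polynomial time.

Suppose that they lie in a common chart. Then (10) holds, and we may normalize $z_o=(1,0)^T$ and $z_a=(t_a,1)^T$. For each condition, the affine function $t\mapsto\det[z_h,(t,1)^T]$ is negative at $t_x$ and positive at $t_y$ and $t_{y'}$. So $t_x$ lies outside the closed interval between $t_y$ and $t_{y'}$. Consequently, $t_b$ lies strictly between $t_a$ and $t_c$ for every triple. Ordering $\Omega$ by these values, with ties broken arbitrarily, solves the instance.

Conversely, represent a solution by distinct numbers $t_a>0$, and define $z_o$ and $z_a$ as above. For each condition, choose $z_h$ so that the affine function has the required signs. Then (10) holds. The traces along the arcs are $2$, $t_x+(z_h)_2$ and $(z_h)_1+1$. They are all positive once each $z_h$ is scaled by a small positive factor. So a common chart exists. ∎

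## VI. Conclusions and future work

We determined the worst-case number of symplectic polar-light charts needed for a finite data set. The matrix square root contributes a factor $2^{\min(p,n-p)}$, and the logarithm contributes a factor $2^p$. The switch to the Cayley transformation, recommended in [4] for stability and speed, removes the second factor. On the level of subspaces, the first factor is unavoidable for equivariant retractions with star-shaped domains.

The base points and the extremal data constructed for Theorem 1 can be very ill-conditioned. We have not determined the counts under a prescribed norm bound, although the example in Section V shows that one chart can fail already for data of norm $2$. The exact size of a minimal atlas, between the bounds of Theorem 1(d), also remains open.
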